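# The Index Policy for Impulsive Congestion Control on One Link: A Sharp Entropy Condition for Heterogeneous AIMD Sources and a Counterexample with Nonlinear Increase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sources, with parameters in a fixed compact set, that share one link whose hard capacity is proportional to $N$. Whenever the link is full, the Whittle-type index policy notifies the source whose rate is largest relative to its optimal threshold. Its asymptotic optimality for time average $\alpha$-fairness was known for identical sources. For heterogeneous AIMD sources, we prove that it is asymptotically optimal from every initial state if the Shannon entropy of the distribution of source types is $o(\log N)$. In the worst case over populations and initial states, this condition is also necessary. For each $\gamma\in(0,1)$, we then give an open set of four-type populations, two types being AIMD and two increasing at a speed proportional to $x^\gamma$, for which asymptotic optimality fails on an open set of initial states.

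**Key-words:** Impulsive control; Index policy; AIMD; Alpha-fairness; Entropy; Active queue management.

## 1 Introduction

TCP connections that share a bottleneck rarely have the same parameters. Under Additive Increase Multiplicative Decrease (AIMD), the slope of the sending rate depends on the round-trip time. If all connections back off together by the same factor, each obtains a throughput proportional to its slope [14]. Active Queue Management (AQM), beginning with RED [7], lets the router choose whom to notify, and so offers a way to remove this bias.

Avrachenkov, Habachi, Piunovskiy and Zhang [4] posed this choice as an impulsive control problem. They replaced the link capacities by prices and showed that it is optimal to notify each source when its rate reaches an explicit threshold. A router, however, has a hard capacity and is not told the price. For that situation, Avrachenkov, Piunovskiy and Zhang [5] proposed an index policy in the spirit of Whittle [18]: when the link is full, notify the source with the largest ratio of rate to threshold. For sources that differ only in their slopes, this is the rule of reducing the largest rate, considered earlier in [2]. Asymptotic optimality is proved in [5] for identical sources, from every initial state for AIMD and near the steady state for nonlinear increase. We know of no such result for heterogeneous sources, although they are the reason for asking about fairness.

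General theory does not settle the question. Index policies for restless bandits are asymptotically optimal when the fluid limit has a global attractor [16, 17], a property that can fail and must be checked in each model. Recent work avoids this assumption, even for fully heterogeneous arms, but does so by designing other policies for finite-state Markov arms [8, 19]. Our sources are deterministic, and nothing except the policy mixes their phases. The analogous greedy rule for bamboo garden trimming has been studied under a different criterion, the worst-case height [9, 12].

We prove three results for one link with capacity proportional to $N$ and source parameters in a compact set.

(a) For AIMD sources, the index policy is asymptotically optimal from every initial state if the entropy of the type distribution is $o(\log N)$. This covers any $N^{o(1)}$ types, with an error bound for each finite $N$.

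(b) The bound $o(\log N)$ cannot be enlarged. Beyond it there are populations, differing only in their slopes, for which the policy has a stable cycle with throughputs proportional to the slopes.

(c) Statement (a) fails when AIMD sources are mixed with sources whose increase is nonlinear, already for four fixed types.

The proof of (a) shows that oscillations of the largest index produce entropy among the sources of each type. Selecting a scale at which entropy hardly changes is a device borrowed from other fields, see [10, 15]. We also use staggering as in inventory theory [3], products of stochastic matrices as in [14], and a quadratic identity related to the throughput formula of [1].

Section 2 describes the model and proves two lemmas. Section 3 establishes (a), (b) and (c) in turn, and Section 4 concludes.

## 2 Preliminary results

### 2.1 Description of the controlled process

Sources $i=1,\dots,N$ share a link of capacity $Nc$. Between congestion notifications, and at a notification, the rate of source $i$ obeys respectively
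$$\dot x_i=a_ix_i^{\gamma_i},\qquad x_i(t+)=b_ix_i(t).\tag{1}$$
Trajectories are left continuous. We call a notification a *cut*. The case $\gamma_i=0$ is AIMD.

Source $i$ also has a weight $w_i$. Its *type* $(a_i,b_i,\gamma_i,w_i)$ lies in a fixed compact set $\Pi\subset(0,\infty)\times(0,1)\times[0,1)\times(0,\infty)$. If $N_k$ sources have type $k$, the *type entropy* is
$$\mathcal H=\sum_k\frac{N_k}{N}\log\frac N{N_k}.$$
It is at most the logarithm of the number of types.

**Definition 1.** A policy $\pi$ is a sequence of cuts, finitely many in each bounded interval, with simultaneous cuts allowed. It is admissible if the slack $S(t)=Nc-\sum_ix_i(t)$ is always nonnegative. Initial states $x_0$ have positive coordinates and nonnegative slack.

Fix $\alpha>0$. Let $U(x)=x^{1-\alpha}/(1-\alpha)$, or $U(x)=\log x$ if $\alpha=1$. The reward per source is
$$J(x_0,\pi)=\liminf_{T\to\infty}\frac1{NT}\int_0^T\sum_iw_iU(x_i(t))\,dt,$$
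and $J^{\rm opt}(x_0)$ is its supremum over admissible policies.

The *age* $z_i=x_i^{1-\gamma_i}/((1-\gamma_i)a_i)$ grows at unit speed, and a cut multiplies it by $\beta_i=b_i^{1-\gamma_i}$. Thus the *origin* $Q_i=t-z_i$ is constant between cuts, and a cut at time $t$ acts by
$$Q_i\mapsto\beta_iQ_i+(1-\beta_i)t.\tag{2}$$

Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $\Pi,c,\alpha$ and may change from line to line. We write $f\asymp g$ for $\kappa g\le f\le Cg$.

### 2.2 The relaxed problem and the index policy

Put
$$\langle f\rangle_i=\int_{b_i}^1f(u)u^{-\gamma_i}du\Big/\int_{b_i}^1u^{-\gamma_i}du.$$
This is the time average of $f(x_i/\bar x)$ when source $i$ is always cut at rate $\bar x$. Define
$$\xi_i=\Big(\frac{w_i\langle u^{1-\alpha}\rangle_i}{\langle u\rangle_i}\Big)^{1/\alpha},\qquad\theta_*=\frac{Nc}{\sum_i\xi_i\langle u\rangle_i},\qquad J^*=\frac1N\sum_iw_i\langle U(\xi_i\theta_*u)\rangle_i.\tag{3}$$
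For unit weights, $\xi_i\theta_*$ is the threshold of [4] at the price $\lambda=\theta_*^{-\alpha}$, and $J^*$ is the value found in [5] when capacity is imposed only on average.

The *index* of source $i$ is $y_i=x_i/\xi_i$, and $\theta(t)=\max_iy_i(t)$. The $m$th cut occurs at time $t_m$ and concerns source $i(m)$. Its *level* $\theta_m$ is the index of that source just before the cut.

**Definition 2.** The index policy cuts one source of largest index whenever $S(t)=0$, and makes no other cuts. Ties are broken arbitrarily. Its reward is $J^{\rm ind}(x_0)$.

Parts (a) and (b) of the next lemma are the verification argument of [4] with the remainder retained.

**Lemma 1.** *(a) $J^{\rm opt}(x_0)\le J^*$.*

*(b) If, under an admissible policy, all indices eventually stay in a compact subset of $(0,\infty)$, then*
$$J^*-J(x_0,\pi)=\limsup_{T\to\infty}\frac1{NT}\Big\{\lambda\int_0^TS\,dt+\sum_{t_m<T}\Gamma_{i(m)}(\theta_m)\Big\}.\tag{4}$$
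*Here $\Gamma_i\ge0$, and $\Gamma_i(\theta)\asymp(\theta-\theta_*)^2$ on each compact subset of $(0,\infty)$, with constants depending on that subset.*

*(c) $J^*-J^{\rm opt}(x_0)\to0$ as $N\to\infty$, uniformly over populations and initial states.*

**Proof.** The function $\Lambda_i(\theta)=\langle w_iU(\xi_i\theta u)-\lambda\xi_i\theta u\rangle_i$ satisfies $\Lambda_i''<0$ and $\Lambda_i'(\theta_*)=0$. Let $g_i=\Lambda_i(\theta_*)$, and let $h_i$ be a primitive of $(g_i-w_iU(x)+\lambda x)/(a_ix^{\gamma_i})$. Put $\Gamma_i(\theta)=h_i(\xi_i\theta)-h_i(b_i\xi_i\theta)$. This equals $g_i-\Lambda_i(\theta)$ times the time needed to grow from $b_i\xi_i\theta$ to $\xi_i\theta$, so it has the stated properties. Along any trajectory,
$$\int_0^T\big(w_iU(x_i)-\lambda x_i-g_i\big)dt=h_i(x_i(0))-h_i(x_i(T))-\sum_{t_m<T,\ i(m)=i}\Gamma_i(\theta_m).\tag{5}$$
Since $NJ^*=\lambda Nc+\sum_ig_i$, summing over $i$ gives (b).

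The integrand in (5) is negative when $x_i$ is below some $x_->0$. At times $T$ with $x_i(T)\in[x_-,Nc]$, the right side is bounded above independently of $T$. Hence the left side is bounded above for all $T$, and (a) follows.

For (c), fix $\epsilon>0$ and partition $\Pi$ into finitely many sets of small diameter. In each set choose a type, and let $P$ be its period when it is cut at level $(1-\epsilon)\theta_*$. Cut all sources of that set with period $P$, at equally spaced phases. Their periodic trajectories are uniformly close to translates of one saw-tooth. By the Riemann sum estimate for monotone functions, a fine enough partition gives a load of at most $(1-\epsilon/2)Nc+O_\epsilon(1)$ at all times, and a reward $J^*-O(\epsilon)$. Extra cuts at time zero put each rate below its periodic trajectory. By (2), it stays below that trajectory and converges to it. ∎

### 2.3 Periodic schedules

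A *schedule* is a periodic sequence of cuts $(\hat t_m,i(m))_{m\in\mathbb Z}$ with nondecreasing times. It determines periodic ages, and origins $\hat Q^m$ just before cut $m$. To *follow* it means to cut the sources $i(0),i(1),\dots$ in this order, each at the moment when the link becomes full.

**Condition 1.** Each source is cut once or twice per period. All scheduled ages lie in $[1/K,K]$. The scheduled load just before each cut differs from $Nc$ by at most $N\zeta$.

**Lemma 2.** *There are $\zeta_0,C>0$, depending only on $K$ and $\Pi$, with the following property. Let Condition 1 hold with $\zeta\le\zeta_0$, and follow the schedule from origins within $\zeta$ of $\hat Q^0$. Then, just before every cut, all ages are within $C\zeta$ of the scheduled ones. If all the scheduled loads equal $Nc$, these differences tend to zero.*

**Proof.** Let $D^m=Q^m-\hat Q^m$ and $\operatorname{osc}D=\max_iD_i-\min_iD_i$. On $[1/(2K),2K]$ the derivative of rate with respect to age is $\asymp1$. So, while $\operatorname{osc}D^m+\zeta$ is small, $t_m-\hat t_m$ lies within $C\zeta$ of $[\min D^m,\max D^m]$, and the ages differ by at most $\operatorname{osc}D^m+C\zeta$. The mean value theorem and (2) give, with $i=i(m)$,
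$$t_m-\hat t_m=\sum_j\omega^m_jD^m_j+\zeta_m,\qquad D^{m+1}_i=\beta_iD^m_i+(1-\beta_i)(t_m-\hat t_m).\tag{6}$$
Here $\sum_j\omega_j^m=1$, $\omega_j^m\asymp1/N$ and $|\zeta_m|\le C\zeta$.

Regard (6) as a linear recursion over one period, which has at most $2N$ steps. By the discrete Gronwall inequality, the terms $\zeta_m$ contribute at most $C\zeta(1+C/N)^{2N}=O(\zeta)$ to each coordinate.

The homogeneous part is a product of stochastic matrices. Coordinate $j$ retains a coefficient of at least $\beta_j^2$ on its initial value, and every source is cut. Hence all entries of the product over a period are at least $\kappa/N$.

The oscillation therefore grows by at most $C\zeta$ within a period, and after the period it is at most $(1-\kappa)\operatorname{osc}D^0+C\zeta$. By induction it remains $O(\zeta)$. If all $\zeta_m$ vanish, it tends to zero. ∎

## 3 Performance of the index policy for heterogeneous sources

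### 3.1 Proving optimality for AIMD sources of low type entropy

**Theorem 1.** *Suppose $\gamma_i=0$ for all $i$, and put $\eta=(1+\mathcal H)/(1+\log N)$. There are $C$ and $t_*$, depending only on $\Pi,c,\alpha$, such that for every $N$ and every initial state*
$$0\le J^{\rm opt}(x_0)-J^{\rm ind}(x_0)\le J^*-J^{\rm ind}(x_0)\le C\sqrt{\eta\log(2/\eta)}.\tag{7}$$
*Moreover, under the index policy, for all $s\ge t_*$ and all integers $L\ge1$,*
$$\frac1L\int_s^{s+L}(\theta(t)-\theta_*)^2dt\le C\sqrt\varepsilon,\qquad\varepsilon:=\eta\log\frac2\eta+\frac{\log(2NL)}L.\tag{8}$$

We first describe the mechanism informally. Put $v_i=a_i/\xi_i$, $d_i=(1-b_i)\xi_i$ and $A=\sum_ia_i$. If two sources of one type are cut while $\theta$ has slope $\sigma$, the distance between their origins is multiplied by $(v-b\sigma)/(v-\sigma)$. The logarithm of this factor exceeds $(1-b)\sigma/v$ unless $\sigma=0$. With weights $a_i$, the capacity constraint makes these linear terms add up to the exact differential $A\,d\log\theta$. Persistent oscillation would therefore spread the origins of each type without limit, which is impossible. Since $\theta$ is not smooth, the proof measures this spreading by entropy at a well-chosen scale.

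**Proof.** *Step 1: a priori bounds.* Let $\bar v$ bound all $v_i$. Then
$$\theta(t')\le\theta(t)+\bar v(t'-t)\qquad(t\le t').\tag{9}$$
Put $L_0=2c/a_{\min}$ and $M_0=\bar vL_0+2c/\xi_{\min}$, with extrema taken over $\Pi$. Suppose $\theta>M_0$ on $[t,t+L_0]$. Every source cut in this interval had $x_i(t)>2c$, so fewer than $N/2$ sources are cut. The others gain more than $Nc$ in total, which is impossible. By (9), $\theta\le M_0+\bar vL_0$ from time $L_0$ on.

Every interval of length $L_0$ contains a cut, and every level is at least $c/\xi_{\max}$. Hence, from time $t_*=2L_0$ on,

- all indices lie in $[\kappa,C]$, and $0\le S\le C$;
- $t_{m+1}-t_m=d_{i(m)}\theta_m/A\asymp1/N$;
- each source is cut at most $CL$ times in an interval of length $L\ge1$.

These bounds give (8) when $\varepsilon$ is bounded away from zero. With Lemma 1, they also give (7) when $\eta$ is bounded away from zero. So assume that $\varepsilon$ is small, which makes $N$ and $L$ large. Shift time so that $s=0$.

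*Step 2: a random cut.* Choose a cut in $[0,L)$ with probability proportional to $a_{i(m)}$. Each cut has probability $\asymp1/(NL)$. Let $k$ be the type of the chosen source, $T$ the time of the cut, and $Q,R$ the origins of that source before and after it. Define
$$q_k(t)=\sup_{0\le t'\le t}\big(t'-\theta(t')/v_k\big),\qquad r_k(t)=(1-b_k)t+b_kq_k(t).$$
At each time $t'\le T$ the chosen source had index at least $\theta(T)-v_k(T-t')$, and at most $\theta(t')$. Therefore
$$Q=T-\theta(T)/v_k=q_k(T),\qquad R=r_k(T).\tag{10}$$
The origin after one cut of a source is its origin before the next. Only the first and last cut of each source are unmatched, so the laws of $(k,Q)$ and $(k,R)$ are within $C/L$ in total variation.

*Step 3: choice of scale.* Let $H$ denote Shannon entropy; the standard inequalities used below are in [6]. For $\ell$ an integer power of two, put
$$[X]_\ell=\lfloor X/\ell\rfloor,\qquad\mathcal E_X(\ell)=H([X]_\ell\mid k)+\log\ell.$$
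This quantity is nondecreasing in $\ell$.

Let $X$ be $T$ or $R$, and let $1/N\le\ell\le1$. Since $X\in[-C,L]$, we have $\mathcal E_X(\ell)\le\log L+C$. For fixed $k$, the values of $X$ at different cuts are $\kappa/N$ apart, by Step 1 and (10). Each value of $(k,[X]_\ell)$ thus has probability at most $C\ell/L$, whence
$$\mathcal E_X(\ell)\ge\log L-C-H(k).$$
Type $k$ has probability at most $CN_k/N$, so Gibbs' inequality gives $H(k)\le\mathbb E\log(N/N_k)\le C\mathcal H$. Hence $\mathcal E_T+\mathcal E_R$ increases by at most $C(1+\mathcal H)$ on $[1/N,1]$.

Let $M$ be the power of two in $[1/\eta,2/\eta)$. The range $[N^{-2/3},N^{-1/3}]$ contains at least $\kappa\log N/\log M$ disjoint intervals of the form $[\ell/M,M\ell]$. For one of them,
$$\mathcal E_X(M\ell)-\mathcal E_X(\ell/M)\le C\varepsilon\qquad(X=T,R).\tag{11}$$
Fix this $\ell$. The numbers $1/M$, $\ell$, $1/(N\ell)$ and $1/L$ are all at most $C\varepsilon$.

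The pairs $(k,[Q]_{\ell/M})$ and $(k,[R]_{\ell/M})$ take at most $CN^2L$ values. By Step 2, they can be coupled to differ with probability at most $C/L$. Fano's inequality gives
$$|\mathcal E_Q(\ell/M)-\mathcal E_R(\ell/M)|\le C\varepsilon.\tag{12}$$

*Step 4: the origins are not stretched on average.* Divide $[0,L)$ into cells of length $\ell$, and let $I=[t^-,t^+)$ be the cell containing $T$. Let $t^\#$ be the time of the last cut of type $k$ in $I$. Define the following functions of $(k,I)$:
$$\sigma=\frac{\theta(t^+)-\theta(t^-)}\ell,\qquad u=\frac{q_k(t^+)-q_k(t^-)}\ell,\qquad\delta=\frac{t^+-t^\#}\ell,$$
$$\tilde u=u+2/M,\qquad\rho=\min\{1-b_k+b_ku,\,B\}.$$
The constant $B\ge1$ is chosen in Step 5.

Given $(k,I)$, the variable $Q$ lies in an interval of length $u\ell$, which meets at most $Mu+2$ cells of length $\ell/M$. Hence
$$\mathcal E_Q(\ell/M)\le\mathcal E_T(\ell)+\mathbb E\log\tilde u.$$
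For fixed $k$, the intervals $[r_k(t^-),r_k(t^+))$ are disjoint and have length at least $\rho\ell$, and $R$ lies in the one belonging to $I$. Of those meeting a given cell of length $M\ell$, all but two lie inside it. Their values of $\rho$ therefore sum to at most $M+2B$. Gibbs' inequality gives $H(I\mid k,[R]_{M\ell})\le\mathbb E\log((M+2B)/\rho)$, and so
$$\mathcal E_T(\ell)+\mathbb E\log\rho\le\mathcal E_R(M\ell)+2B/M.$$
Combining the last two displays with (11) and (12), we obtain
$$\mathbb E\varphi\le C\varepsilon+2B/M,\qquad\varphi:=\log(\rho/\tilde u).\tag{13}$$

Next we compare $u$ with $\sigma$. Given $(k,I)$, the variable $[T]_{\ell/M}$ takes at most $M(1-\delta)+1$ values. Thus $\mathcal E_T(\ell/M)\le\mathcal E_T(\ell)-\mathbb E\delta+1/M$, and (11) gives $\mathbb E\delta\le C\varepsilon$.

By (10), the supremum defining $q_k(t^+)$ may be restricted to $[t^\#,t^+]$. There $\theta\ge\theta(t^+)-\bar v\delta\ell$ by (9). Also $q_k(t^-)\ge t^--\theta(t^-)/v_k$. Consequently
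$$\tilde u\le1-\sigma/v_k+e,\qquad e:=\bar v\delta/v_k+2/M,\qquad e\le C,\quad\mathbb Ee\le C\varepsilon.\tag{14}$$

*Step 5: the largest index varies slowly.* Put $\psi(\sigma)=\min\{\sigma^2,|\sigma|\}$, and let $\varphi_m,e_m$ be the values of $\varphi,e$ at cut $m$. We claim that, for suitable constants $B$ and $C_0$, every cell satisfies
$$\sum_{t_m\in I}a_{i(m)}(\varphi_m+C_0e_m)\ge A\log\frac{\theta(t^+)}{\theta(t^-)}+\kappa N\ell\,\psi(\sigma)-C(N\ell^2+1).\tag{15}$$
Each cell contains $\asymp N\ell$ cuts. We distinguish two cases, using a large constant $\sigma_0$.

($\alpha$) Let $\sigma<-\sigma_0$. By (14) and $\rho\ge1-b_k$, the left side is at least $-CN\ell\log(2+|\sigma|)$, with $C$ independent of $B$ and $C_0$. On the other hand,
$$A\log(\theta(t^+)/\theta(t^-))\le A\ell\sigma/\theta(t^-)\le-\kappa N\ell|\sigma|.$$
So (15) holds if $\sigma_0$ is large enough. Fix such a $\sigma_0$, and then fix $B$ so that $B\ge1+\sigma_0/v_k+e$ always.

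($\beta$) Let $-\sigma_0\le\sigma\le\bar v$. Then $\tilde u\le B$ and $\rho=1-b_k+b_ku$. Concavity of the logarithm gives $\log\rho\ge b_k\log\tilde u-C/M$. On $(0,B]$ we have $-\log x\ge1-x+(1-x)^2/(2B^2)$. Using (14),
$$\varphi\ge-(1-b_k)\log(1-\sigma/v_k+e)-C/M\ge(1-b_k)\sigma/v_k+\kappa\sigma^2-C_0e.$$
Since $a_i(1-b_i)/v_i=d_i$, the left side of (15) is at least $\sigma\sum_{t_m\in I}d_{i(m)}+\kappa N\ell\sigma^2$. The capacity constraint now enters through the balance
$$\sum_{t_m\in I}d_{i(m)}\theta_m=A\ell+S(t^+)-S(t^-)=A\ell+O(1).$$
By (9), $\theta=\theta(t^-)+O(\ell)$ on this cell. Hence
$$\sigma\sum_{t_m\in I}d_{i(m)}=A\,\frac{\theta(t^+)-\theta(t^-)}{\theta(t^-)}+O(N\ell^2+1),$$
and (15) follows from $x\ge\log(1+x)$.

Sum (15) over the $L/\ell$ cells. The left sides total at most $CNL\varepsilon$ by (13) and (14), and the logarithms telescope. Thus $\sum_I\ell\psi(\sigma)\le CL\varepsilon$. Since $|\sigma|\le\sqrt\varepsilon+\psi(\sigma)/\sqrt\varepsilon$,
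$$V:=\sum_I|\theta(t^+)-\theta(t^-)|\le CL\sqrt\varepsilon.\tag{16}$$

*Step 6: identification of the level.* Let
$$G(t)=\sum_i\frac{\xi_i}{2v_i}\Big(y_i(t)-\frac{1+b_i}2\theta_*\Big)^2\le CN.$$
Between cuts, $\dot G=-S$ by (3). Cut $m$, with $i=i(m)$, lowers $G$ by $\omega_m(\theta_m-\theta_*)$, where $\omega_m=\xi_i(1-b_i^2)\theta_m/(2v_i)\asymp1$. So
$$\sum_{t_m\in I}\omega_m(\theta_m-\theta_*)=G(t^-)-G(t^+)+O(\ell).$$
Put $f_I=\theta(t^-)-\theta_*$. By (9), $|\theta-\theta_*-f_I|\le\ell(|\sigma|+\bar v)$ on $I$. Multiply the last display by $f_I$, sum over the cells, and sum by parts on the right. This gives
$$\kappa N\sum_I\ell f_I^2-CN\ell(V+L)\le CN(1+V)+CL.$$
By (16), $\sum_I\ell f_I^2\le CL\sqrt\varepsilon$. The same bound on $|\theta-\theta_*-f_I|$ now yields (8), and also
$$\sum_{0\le t_m<L}(\theta_m-\theta_*)^2\le CNL\sqrt\varepsilon.$$
Letting $L\to\infty$ and applying Lemma 1(a,b) with $S\le C$ proves (7). ∎

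**Remark 1.** The index policy uses neither the price $\lambda$ nor the slopes $a_i$. Under the entropy condition, (8) shows that it nevertheless finds the thresholds of [4] for the correct price, in mean square over any time window much longer than $\log N$.

### 3.2 Showing that the entropy condition is sharp

AIMD sources with a common $b$ and $w$ all have the same mean rate in the relaxed optimum. The index policy can miss this equality.

**Theorem 2.** *(a) Let all sources be AIMD with the same $b$ and $w$. Suppose $a_1\le\dots\le a_N$ and*
$$\frac1{a_i}-\frac1{a_{i+1}}<\frac{1-b}A\qquad(1\le i<N).\tag{17}$$
*Then the index policy has a periodic trajectory, attracting an open set of initial states, on which the mean rate of source $i$ is proportional to $a_i$.*

*(b) Let $\Pi\supset[1,2]\times\{\frac12\}\times\{0\}\times\{1\}$ and $2\le\mathcal H_N\le\log N$. There is an AIMD population of type entropy at most $\mathcal H_N$ such that, on a nonempty open set of initial states,*
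$$J^*-J^{\rm ind}(x_0)\ge\kappa\,(\mathcal H_N/\log N)^2.$$
*Consequently, the supremum of $J^{\rm opt}-J^{\rm ind}$ over initial states and AIMD populations of type entropy at most $\mathcal H_N$ tends to zero if and only if $\mathcal H_N=o(\log N)$.*

**Proof.** (a) Cut the sources in the order $1,\dots,N$ with period $P$, at times satisfying $t_{i+1}-t_i=a_iP/A$. Source $i$ has peak rate $\bar x_i=a_iP/(1-b)$ and mean rate $(1+b)\bar x_i/2$. Its cut removes $a_iP$, which is exactly the total growth before the next cut. So the load is the same before every cut, and we choose $P\asymp1$ to make it $Nc$.

Condition (17) says that $\bar x_{l+1}-\bar x_l<a_{l+1}(t_{l+1}-t_l)$. Hence at time $t_i$ a source $j>i$ has rate $\bar x_j-a_j(t_j-t_i)<\bar x_i$. A source $j<i$ has rate below $\bar x_j\le\bar x_i$. Thus the source being cut is always strictly the largest. By Lemma 2, this remains true when the schedule is followed from nearby states, and the resulting trajectories converge to the cycle.

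(b) Take $b=1/2$, $w=1$ and $n=\lfloor N\mathcal H_N/(3\log N)\rfloor$. Give $n$ sources the slopes $1+j/(5N)$, $j=1,\dots,n$. Divide the others as evenly as possible between the slopes $1$ and $1+(n+1)/(5N)$. The type entropy is at most $\log3+(n/N)\log N\le\mathcal H_N$, and (17) holds because $A\le2N$.

On the cycle, each of the two large groups receives $\asymp N$ cuts per unit time, and their levels differ by $\asymp(n+1)/N$. Formula (4) gives the lower bound. The last assertion follows from Theorem 1 and Lemma 1(c). ∎

**Remark 2.** If the numbers $1/a_i$ are equally spaced and the ratio $a_N/a_1<e^{1-b}$ is fixed, then (17) holds for large $N$. For $b=1/2$, reducing the largest rate can therefore sustain a throughput ratio of $1.64$.

### 3.3 Disproving optimality in the presence of nonlinear increase

The proof of Theorem 1 uses the fact that the total growth rate $A$ is constant. Without it, finitely many types are enough for a counterexample.

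**Theorem 3.** *Fix $\gamma\in(0,1)$, $\alpha>0$ and $c>0$. Consider four types with $b=1/2$, $w=1$ and exponents $0,\gamma,0,\gamma$. There are $\kappa_0>0$ and a nonempty open set of coefficients $(a_1,\dots,a_4)$ and proportions $(\nu_1,\dots,\nu_4)$ with the following property. If $N_k/N\to\nu_k$ for each $k$, then for all large $N$*
$$J^{\rm opt}(x_0)-J^{\rm ind}(x_0)\ge\kappa_0$$
*on a nonempty open set of initial states.*

**Proof.** We construct a cycle for $4n$ auxiliary sources, show that it respects an index order with a margin, and then apply Lemma 2. Constants depend only on $\gamma,\alpha,c$. The symbol $o(1)$ refers to a parameter $\epsilon\to0$, uniformly in $n\ge2$.

*Step 1: the auxiliary system.* Put $p=1/(1-\gamma)$, $p_1=p_3=1$, $p_2=p_4=p$ and $\beta_k=2^{-1/p_k}$. There are $n$ sources of each type. A source of type $k$ and age $z$ has rate $(s_k/n)z^{p_k}$. Set $s_2=\epsilon$ and $s_4=1$; the numbers $s_1,s_3$ are to be found.

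The period is $2$. It consists of six blocks of $n$ cuts, of types $1,2,3,1,2,4$ in this order. Types $3$ and $4$ are cut once, at age $Z_k=2/(1-\beta_k)$.

Label the type 1 sources by $-n\le j<0$ and the type 2 sources by $0\le j<n$. Source $j$ is cut at times $\tau_j$ and $1+\tau_j'$. By periodicity, its ages at these cuts are
$$Z_k(1+\chi_k\Delta_j)\quad\text{and}\quad Z_k(1-\chi_k\Delta_j),\tag{18}$$
where $\Delta_j=\tau_j-\tau_j'$ and, for $k=1,2$, $Z_k=1/(1-\beta_k)$ and $\chi_k=(1-\beta_k)/(1+\beta_k)$. With two further times $\tau_n,\tau_n'$, the blocks of types 3 and 4 occupy
$$W_3=[\tau_n,1+\tau_{-n}'],\qquad W_4=[1+\tau_n',2+\tau_{-n}].$$

*Step 2: a cycle that fills the link.* Take as unknowns all $\tau_j,\tau_j'\in[-\epsilon^{1/2},\epsilon^{1/2}]$, the cut times of type 4 in $[1,2]$, and $s_1\in[0,\epsilon^{3/4}]$. They determine the periodic ages of types 1, 2 and 4, and hence the total growth rate $A^0(t)\asymp1$ of these types. They also determine the amounts $l_j,l_j'$ lost by source $j$ at its two cuts. Put
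$$s_3=\frac{\int_{W_3}A^0\,dt}{2-|W_3|},\qquad A(t)=s_3+A^0(t),$$
so that $\int_{W_3}A\,dt=2s_3$.

Define new values of the unknowns as follows. Keeping $A,l_j,l_j'$ fixed, solve
$$\tau_0=\tau_0'=0,\qquad\int_{\tau_j}^{\tau_{j+1}}A\,dt=l_j,\qquad\int_{1+\tau_j'}^{1+\tau_{j+1}'}A\,dt=l_j'\qquad(-n\le j<n).\tag{19}$$
The solutions are $O(\epsilon^{3/4})$. Divide the new $W_4$ into $n$ intervals with equal integrals of $A$, and take their left endpoints as the cut times of type 4. Replace $s_1$ by the point of $[0,\epsilon^{3/4}]$ nearest to
$$s_1+\chi_1\Delta_{-n}+p\chi_2\Delta_{n-1}.$$
For small $\epsilon$ this is a continuous map of a box into itself. By Brouwer's theorem it has a fixed point, which we use from now on.

Place the cuts of type 3 in $W_3$ by the same rule of equal integrals. Each cut of type 1, 2 or 3 then removes exactly the total growth before the next cut. The same holds for type 4, because its cuts remove equal amounts and total growth equals total loss over a period. So the load is the same before every cut.

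*Step 3: estimates on the cycle.* Let $A_4(t)=(p/n)\sum z^{p-1}$ be the growth rate of type 4. This type is not cut during $[\tau_{-n},1+\tau_n')$, and its ages lie in $[\beta_4Z_4,Z_4]$. Since $p>1$, the function $A_4$ is increasing and Lipschitz on this interval, and
$$A_4(0)+\kappa\le A_4(1)\le2A_4(0),\qquad s_3=\int_0^1A_4\,dt+o(1)\ge A_4(0)-o(1).$$
In the first integrals of (19), $A=s_3+A_4(0)+o(1)$. In the second, $A=s_3+A_4(1)+o(1)$. The ratio of these values lies in $[2/3-o(1),1-\kappa]$, and $l_j'=(1+o(1))l_j$ by (18). Therefore
$$\kappa(\tau_{j+1}-\tau_j)\le\Delta_{j+1}-\Delta_j\le\big(\tfrac13+o(1)\big)(\tau_{j+1}-\tau_j).\tag{20}$$
As $\Delta_0=0$, it follows that $-\Delta_{-n}\asymp s_1$ and $\Delta_{n-1}\asymp\epsilon$. Thus the map of Step 2 would increase $s_1$ at $s_1=0$ and decrease it at $s_1=\epsilon^{3/4}$. So $s_1$ is an interior point, and
$$\delta:=-\chi_1\Delta_{-n}=p\chi_2\Delta_{n-1}\asymp\epsilon.$$

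*Step 4: the index order.* Since $p>1$, we can choose $\mu=\kappa\epsilon^2$ such that, for both signs,
$$(1-\mu)(1\pm\delta/p)^p\ge1\pm\delta+2\mu.$$
Give a source of type $k$ the auxiliary index $y=\vartheta_k(z/Z_k)^{p_k}$, where
$$\vartheta_1=1,\quad\vartheta_2=1-\mu,\quad\vartheta_3=1+\delta+\mu,\quad\vartheta_4=1-\delta+\mu.$$
By (18) and (20), the levels are monotone in each block, with the following endpoints.

| Block | Type | First level | Last level |
|---|---|---|---|
| 1 | 1 | $1-\delta$ | $1+\chi_1\Delta_{-1}$ |
| 2 | 2 | $1-\mu$ | $(1-\mu)(1+\delta/p)^p$ |
| 3 | 3 | $1+\delta+\mu$ | $1+\delta+\mu$ |
| 4 | 1 | $1+\delta$ | $1-\chi_1\Delta_{-1}$ |
| 5 | 2 | $1-\mu$ | $(1-\mu)(1-\delta/p)^p$ |
| 6 | 4 | $1-\delta+\mu$ | $1-\delta+\mu$ |

Put $\omega=p(1-2^{-1/p})\in[1/2,\log2]$. Levels rise only in blocks 1 and 2. By (20), they do so at a speed of at most
$$\tfrac13\max\{\chi_1,p\chi_2\}+o(1)\le\tfrac29\omega+o(1).$$
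Between its cuts, every index grows at a speed of at least $\omega/4-o(1)$. For types 2 and 4 this follows from $\dot y=py/z$ and $y\ge1/2-o(1)$. For types 1 and 3 it follows from $\dot y=\vartheta_k/Z_k\ge1/4-o(1)$.

Choose $v$ strictly between $2\omega/9$ and $\omega/4$, and fix $\epsilon$ small. Consecutive levels then satisfy
$$\theta_{m+1}-\theta_m\le v(t_{m+1}-t_m).$$
When a new block begins, the table and (20) allow us to subtract $\mu$ from the right side. A source whose next cut is $m'>m$ has index at most $\theta_{m'}-v(t_{m'}-t_m)$ at time $t_m$. Summing the increments gives:

**(M)** The level of each cut exceeds by at least $\mu$ the index of every source whose next cut lies in a later block.

*Step 5: the actual population.* For $\Theta>0$ put $\hat s_k=\Theta\xi_k\vartheta_kZ_k^{-p_k}$ and $a_k=p_k\hat s_k^{1/p_k}$. Recall that $\xi_k$ does not depend on $a_k$. A source of type $k$ then has rate $\hat s_kz^{p_k}$, and its true index is $\Theta$ times the auxiliary one.

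Take $\nu_k$ proportional to $s_k/\hat s_k$. With these proportions and the auxiliary ages, the load per source is a constant multiple of the auxiliary load and is proportional to $\Theta$. Choose $\Theta\asymp1$ to make it $c$ before each cut. The types and ages lie in compact sets independent of $n$.

Now allow the coefficients $a_k$ and the fractions $N_k/N$ to differ from these values by at most $\varrho$. Split the sources of each type into $n$ consecutive groups whose sizes differ by at most one. Give each group the cut times of the corresponding auxiliary source, and cut its members in label order. This schedule satisfies Condition 1 with
$$\zeta=C(1/n+n/N+\varrho).$$
Choose $n$ large, then $\varrho$ small and $N$ large, so that $\zeta$ is a sufficiently small multiple of $\mu$.

At the start of block 1 the scheduled origins are nondecreasing in the label within each type, since by (2) they are weighted averages of past cut times. Start from any origins within $\zeta$ of them that are strictly increasing within each type, shortly before the link fills. These initial states contain a nonempty open set.

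Follow the schedule. By Lemma 2 and (M), the source being cut has a larger index than every source whose next cut is in a later block. By (2), each block preserves the strict order of the origins within its type. So the source being cut also has a larger index than those remaining in its own block. The trajectory is therefore that of the index policy.

On this trajectory, every level of type 3 exceeds every level of type 4 by at least $\Theta\delta$. Each of these types receives $\asymp N$ cuts per unit time. Formula (4) gives $J^*-J^{\rm ind}\ge\kappa\delta^2$, and Lemma 1(c) completes the proof. ∎

## 4 Conclusion

On one link, the index policy reaches the $\alpha$-fair optimum for AIMD sources from every initial state, as $N\to\infty$, provided the type entropy is $o(\log N)$. Neither the entropy condition nor additive increase can be dropped from this statement.

The two negative results concern open sets of initial states that may be small, and we make no claim about random initial states or randomly drawn slopes. The exact order of the worst-case loss $J^*-J^{\rm ind}$ for AIMD, between $\eta^2$ and $\sqrt{\eta\log(2/\eta)}$, remains open. So do the cases of a common positive exponent $\gamma$, of several links as in [11], and of feedback delays as in [13].
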